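# Jamming and Global Convergence of a Smoothing Projected Newton-Type Algorithm for Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi, Ling, Tong and Zhou solve the KKT system of the semi-infinite programming (SIP) problem by a smoothing projected Newton-type algorithm, and state that every accumulation point is stationary for their merit function. We show that this statement is false. With a small initial smoothing parameter, the algorithm converges to infeasible nonstationary points from an open set of starting points. This happens on a linear SIP problem whose Newton matrices are all nonsingular, and on every $C^2$-close problem. On a degenerate problem the false convergence is superlinear. For arbitrary parameter values, the algorithm fails after a change of units whenever certain sign and nondegeneracy conditions hold for the starting point; three of the twelve original test problems qualify.

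On the positive side, a bounded run has a stationary accumulation point if its accumulation points satisfy lower-level strict complementarity and a locally uniform bound $o(\sqrt s)$ on the measure of the indices whose constraint value lies in $[-s,s]$. Neither condition can be dropped, and $o(\sqrt s)$ cannot be replaced by $O(\sqrt s)$. Finally, a change in the gradient step makes every accumulation point stationary without these conditions, and keeps superlinear convergence to BD-regular solutions.

**Key Words:** Semi-infinite programming, smoothing method, aggregated constraint, global convergence, counterexample.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be of class $C^2$, and let $V=[a,b]\subset\mathbb R^m$ be a box with $a<b$. The semi-infinite programming (SIP) problem is

$$\min\{f(x):\ g(x,v)\le 0\ \ \forall\,v\in V\}.\tag{1.1}$$

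The Newton methods of [12, 7] solve the KKT equations of (1.1) for $x$, multipliers $u_1,\dots,u_p$ and attainers $v^1,\dots,v^p$. These equations do not imply that $x$ is feasible. Qi, Ling, Tong and Zhou [10] therefore add the aggregated constraint of [17], with a slack $y$:

$$G(x)+y=0,\qquad y\ge0,\qquad G(x)=\int_V[g(x,v)]_+\,dv .$$

They smooth the resulting system, treat the smoothing parameter $t$ as a variable as in [11], and minimize the squared residual $\Psi$ by the projected method of Sun, Womersley and Qi [15]. They have two convergence results. The local one gives superlinear convergence to a BD-regular solution. The global one [10, Theorem 4.1] makes no further assumption and asserts the following.

**(GC)** All accumulation points of the iterates are stationary for the problem of minimizing $\Psi$ subject to $u\ge0$, $y\ge0$.

For the proof of (GC), the reader is referred to [15]. That argument needs the factor multiplying the gradient to stay away from zero near a nonstationary point. In [10], this factor is capped by $t/|\nabla_t\Psi|$ in order to keep $t$ positive. The cap can tend to zero so fast that the steps are summable. In this paper we study how much of (GC) can be true.

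- Theorem 4.1 gives conditions under which a kink of the lower-level equations traps an open set of starting points, when the initial value $\bar t$ of $t$ is small. They hold for $\max\{x: x\le v^2/8\ \ \forall v\in[-3,3]\}$ and for all $C^2$-close problems. In this example the solution is the only stationary point of $\Psi$.
- Theorem 4.2 shows that, for small $\bar t$, the aggregated constraint alone can cause the failure at points where $\Psi$ is continuously differentiable. A zero of order $q\ge3$ of $g(x,\cdot)$ that persists as $x$ varies can give false convergence of Q-order exactly $2-2/q$.
- Theorem 4.3 shows that no choice of parameters restores (GC). Under sign and nondegeneracy conditions for the starting point, a change of units produces the failure.
- Theorem 5.1 shows that a bounded run has at least one stationary accumulation point under two regularity conditions. The examples show that both are needed and that the exponent $1/2$ in the second is sharp.
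- Theorem 5.2 proves (GC) in full for a modified algorithm, and shows that the local result is retained.

Related Newton-type methods appear in [18, 9, 8, 14], and a locally quadratically convergent discretization method in [13]. We know of no earlier counterexample to (GC) or correction of it. False convergence is known for other methods: see Wolfe [20] and Asl and Overton [2] for descent methods on nonsmooth functions, and Wächter and Biegler [19] for interior point methods whose steps are cut short by a positivity safeguard. The mechanism here is closest to the last of these. Tao [16] gives counterexamples to whole-sequence convergence of variable-smoothing splitting methods. Smoothing gradient methods that update $t$ outside the line search are known to reach stationarity along a subsequence [5]; they have no such cap.

Section 2 collects facts about the merit function, and Section 3 states the two algorithms. The negative results are proved in Section 4 and the positive ones in Section 5. Section 6 contains the examples, and Section 7 some closing comments.

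A few conventions are needed. Citations of [10] refer to its version of August 10, 2006. We write $\partial$ and $\partial_B$ for the Clarke and B-subdifferentials, $\Pi_\Omega$ and $N_\Omega$ for the projection onto and the normal cone of a closed convex set $\Omega$, and $|\cdot|$ for the Lebesgue measure of a set. The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

## 2 Some Preliminaries

Put $\mathbf v=(v^1,\dots,v^p)$, $z=(x,u,\mathbf v,y)$ and $w=(t,z)$. Let $Z=\{z:u\ge0,\ y\ge0\}$ and $W=\mathbb R\times Z$. As in [10], the attainers are not confined to $V$.

The smoothing function is $\psi(t,s)=\frac12(\sqrt{s^2+4t^2}+s)$. For $t>0$, its partial derivatives $\psi_t,\psi_s$ lie in $(0,1]$, and

$$0\le\psi-[s]_+\le t,\qquad \psi_t\le \frac{2t}{|s|},\qquad |\psi_s-\mathbf 1_{\{s>0\}}|\le \frac{t^2}{s^2}.\tag{2.1}$$

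We index the coordinates of $\mathbf v$ by $\ell=(j,i)$ and write

$$v_\ell=v^j_i,\quad a_\ell=a_i,\quad b_\ell=b_i,\quad \kappa_\ell=\frac{\partial g}{\partial v_i}(x,v^j),\quad \omega_\ell=v_\ell+\kappa_\ell .$$

The system of [10] is $\Phi(w)=0$, $w\in W$, where $\Phi=(t,\ F,\ (g(x,v^j))_j,\ \bar G+y,\ (\bar\phi_\ell)_\ell)$ and

$$F=\nabla f(x)+\sum_{j=1}^pu_j\nabla_xg(x,v^j),\qquad \bar G(t,x)=\int_V\psi(t,g(x,v))\,dv,$$

$$\bar\phi_\ell=-\kappa_\ell-\psi(t,a_\ell-\omega_\ell)+\psi(t,\omega_\ell-b_\ell).$$

At $t=0$ we have $\bar G=G$ and $\bar\phi_\ell=v_\ell-\operatorname{mid}(a_\ell,b_\ell,\omega_\ell)$. We write $\Phi(0,z)=(0,H(z))$. The map $\Phi$ is locally Lipschitz, of class $C^1$ for $t\ne0$, and semismooth [10, Proposition 3.1].

The merit function $\Psi=\frac12\|\Phi\|^2$ is even in $t$. We call $w\in W$ **stationary** if

$$0\in\partial\Psi(w)+N_W(w).$$

For $t\neq0$ this is the projected gradient condition of [10]. A nonstationary point violates that condition whichever element of $\partial\Psi(w)$ is used as the gradient. The stationary points form a closed set. By [6, Theorem 2.5.1], $\partial\Psi(w)$ is the convex hull of the limits of gradients taken at points with $t\ne0$.

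For $t\ne0$, differentiation gives $\nabla_t\Psi=t\Lambda$, where

$$\Lambda(w)=1+2(\bar G+y)\,I(t,x)+2\sum_\ell\bar\phi_\ell\Big(\frac1{B_\ell}-\frac1{A_\ell}\Big),\tag{2.2}$$

$$I(t,x)=\int_V\frac{dv}{\sqrt{g(x,v)^2+4t^2}},\quad A_\ell=\sqrt{(\omega_\ell-a_\ell)^2+4t^2},\quad B_\ell=\sqrt{(\omega_\ell-b_\ell)^2+4t^2}.$$

Let $\mu(x,s)=|\{v\in V:|g(x,v)|\le s\}|$. Since $1/\max\{|g|,t\}=\int_t^\infty \mathbf 1_{\{|g|\le s\}}s^{-2}ds$, we have for $t>0$

$$\frac{\mu(x,t)}{\sqrt5\,t}\le I(t,x)\le\int_t^\infty\frac{\mu(x,s)}{s^2}\,ds.\tag{2.3}$$

If $\mu(\hat x,0)=0$, dominated convergence shows that $G$ is differentiable at $\hat x$ and

$$\nabla\bar G(t,x)\to(0,\nabla G(\hat x))\quad\text{as }(t,x)\to(0,\hat x),\ t\ne0.\tag{2.4}$$

The following conditions on a point $z$ control the two terms of (2.2) that can be unbounded.

**(R1)** $\omega_\ell\notin\{a_\ell,b_\ell\}$ for every $\ell$.

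**(R2)** $\mu(x',s)=o(\sqrt s)$ as $x'\to x$ and $s\downarrow0$.

Condition (R1) is lower-level strict complementarity; in [10] it reads $J_4=\emptyset$. Condition (R2) can be checked by a standard sublevel set argument (compare [4]).

**Proposition 2.1** *Condition (R2) holds if, at every zero $v\in V$ of $g(x,\cdot)$, either $\nabla_vg\ne0$ or $\operatorname{rank}\nabla^2_{vv}g\ge2$. For $m=1$, it holds if and only if all these zeros are simple.*

**Proof.** By compactness, it suffices to bound the measure in a small cube around each zero, uniformly for $x'$ near $x$. If $\nabla_vg\neq0$ there, Fubini's theorem gives the bound $O(s)$.

Otherwise, rotate coordinates so that the Hessian is diagonal with its first two entries nonzero. On each $(v_1,v_2)$-slice of a small cube, the map $(v_1,v_2)\mapsto(g_{v_1},g_{v_2})$ is uniformly bi-Lipschitz. So the set where $|g_{v_1}|,|g_{v_2}|\le\varepsilon$ has measure $O(\varepsilon^2)$. For $i=1,2$, the function $g_{v_i}$ is monotone in $v_i$, so $\{|g_{v_i}|>\varepsilon,\ |g|\le s\}$ meets each $v_i$-line in a set of length at most $4s/\varepsilon$. Taking $\varepsilon=s^{1/3}$ gives the bound $O(s^{2/3})$.

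Finally, if $m=1$ and $v_0$ is a multiple zero, then $|g(x,v)|\le C|v-v_0|^2$. Hence $\mu(x,s)\ge c\sqrt s$ for small $s$. ∎

We also use two standard properties of projections.

**Lemma 2.1** [3] *Let $\Omega$ be closed and convex, $w\in\Omega$, and $P(\lambda)=\Pi_\Omega(w+\lambda d)-w$. For $\lambda\in(0,1]$,*

$$\lambda d^TP(\lambda)\ge\|P(\lambda)\|^2,\qquad \lambda\|P(1)\|\le\|P(\lambda)\|\le\lambda\|d\|.$$

## 3 The Algorithm and a Modification

The parameters are $\eta,\rho,\sigma,\alpha\in(0,1)$, $p_1>0$, $p_2>2$ and $\bar t>0$, with $\theta:=\alpha\bar t<1$. Let $\bar w=(\bar t,0)$. Functions without an argument are evaluated at $w^k=(t_k,z^k)$. A quotient with zero denominator is read as $+\infty$.

**Algorithm 3.1**

**Step 0.** Take $z^0\in Z$, $w^0=(\bar t,z^0)$ and $k=0$.

**Step 1.** With $\Lambda_k=\Lambda(w^k)$, set

$$\hat\gamma_k=\min\Big\{1,\frac{\eta\|\Phi\|}{\|\nabla\Psi\|},\frac{\eta\Psi}{\|\nabla\Psi\|^2}\Big\},\qquad \gamma_k=\min\Big\{\hat\gamma_k,\frac1{|\Lambda_k|}\Big\},\tag{3.1}$$

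$$d_0=\big(\max\{-t_k,-\gamma_k\nabla_t\Psi\},\ -\gamma_k\nabla_z\Psi\big),\qquad\delta_k=\|\Pi_W(w^k+d_0)-w^k\|.\tag{3.2}$$

Stop if $\delta_k=0$. Otherwise set $\beta_k=\alpha\min\{1,\delta_0^2,\dots,\delta_k^2\}$.

**Step 2.** Set $d_G=d_0+\beta_k\bar w$, and solve $\Phi+\Phi'd_N=\beta_k\bar w$. Replace $d_N$ by $d_G$ if this system is inconsistent or if $-\nabla\Psi^Td_N<p_1\|d_N\|^{p_2}$.

**Step 3.** Set $\tilde d_G(\lambda)=\Pi_W(w^k+\lambda d_G)-w^k$, and define $\tilde d_N(\lambda)$ likewise. Let $\bar d(\lambda)$ minimize $\|\Phi+\Phi'd\|$ over the segment joining these two vectors. Let $\lambda_k$ be the first of $1,\rho,\rho^2,\dots$ with

$$\Psi(w^k+\bar d(\lambda))\le\Psi(w^k)+\sigma\nabla\Psi^T\tilde d_G(\lambda).\tag{3.3}$$

Set $w^{k+1}=w^k+\bar d(\lambda_k)$, increase $k$, and return to Step 1.

**Algorithm 3.2** Proceed as in Algorithm 3.1, but take $\gamma_k=\hat\gamma_k$.

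**Remark.** In Algorithm 3.1 we have $\gamma_k|\nabla_t\Psi|\le t_k$, so $d_0=-\gamma_k\nabla\Psi$. It is therefore exactly Algorithm 3.1 of [10], where $\delta_k$ is written $\|\bar d^k_G(1)\|$. It protects $t$ by shortening the whole gradient step. Algorithm 3.2 shortens only the $t$-component.

The next proposition follows the lines of [10, Propositions 3.3 and 4.1] and [15]. We give the proof because it has to cover both algorithms.

**Proposition 3.1** *Both algorithms have the following properties, where (i)–(iii) refer to iterations that do not stop.*

*(i) $t_k\ge\beta_k\bar t>0$.*

*(ii) $\nabla\Psi^T\tilde d_G(\lambda)\le-(1-\theta)\lambda\delta_k^2/\gamma_k$ for $\lambda\in(0,1]$.*

*(iii) The line search terminates, and $\Psi(w^k)-\Psi(w^{k+1})\ge\sigma(1-\theta)\lambda_k\delta_k^2$. For $w^k$ in a bounded set, $\|w^{k+1}-w^k\|\le C\lambda_k$.*

*(iv) In an infinite run, every accumulation point with $t>0$ is stationary. If the run has any accumulation point, then $\beta_k\to0$.*

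**Proof.** (i) This holds for $k=0$. The $t$-components of $d_G$ and $d_N$ are at least $\beta_k\bar t-t_k$. By induction, $t_{k+1}\ge(1-\lambda_k)t_k+\lambda_k\beta_k\bar t\ge\beta_k\bar t\geq\beta_{k+1}\bar t$.

(ii) Let $\Delta$ be the $t$-component of $d_0$. Either $\nabla_t\Psi=-\Delta/\gamma_k$, or $\Delta=-t_k$ and $\nabla_t\Psi>-\Delta/\gamma_k$. In the second case, $\Delta+\beta_k\bar t\le0$ by (i). Since $|\Delta|\le\delta_k$ and $\beta_k\bar t\le\theta\delta_k$, in both cases

$$\nabla_t\Psi\,(\Delta+\beta_k\bar t)\le-\Delta(\Delta+\beta_k\bar t)/\gamma_k\le(-\Delta^2+\theta\delta_k^2)/\gamma_k .$$

The $t$-component contributes $\lambda$ times the left side to $\nabla\Psi^T\tilde d_G(\lambda)$. By Lemma 2.1, the $z$-components contribute at most $-\lambda(\delta_k^2-\Delta^2)/\gamma_k$. Adding the two gives (ii).

(iii) By Step 2, either $d_N=d_G$ or $\|d_N\|^{p_2-1}\le\|\nabla\Psi\|/p_1$. Hence $\|\bar d(\lambda)\|\le C\lambda$ on bounded sets. The minimizing property of $\bar d(\lambda)$ gives $\nabla\Psi^T\bar d(\lambda)\le\nabla\Psi^T\tilde d_G(\lambda)+C\lambda^2$. Thus

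$$\Psi(w^k+\bar d(\lambda))\le\Psi(w^k)+\nabla\Psi^T\tilde d_G(\lambda)+o(\lambda),\tag{3.4}$$

uniformly for $w^k$ in a compact subset of $\{t>0\}$. The claims follow from (ii) and $\gamma_k\le1$.

(iv) Take a subsequence converging to a point with $t>0$. If $\delta_k\ge c$ infinitely often along it, then (3.4) gives $\lambda_k\ge c$ for these $k$, and (iii) contradicts $\Psi\ge0$. So $\delta_k\to0$ along the subsequence. Along it we also have $\gamma_k\ge c$, and eventually $d_0=-\gamma_k\nabla\Psi$ because $\delta_k<t_k$. Hence the limit is stationary.

If $\inf\beta_k>0$, then $t_k$ and $\delta_k$ are both bounded away from zero. By the preceding argument, there is then no accumulation point. ∎

In particular, $\liminf\delta_k=0$ in every infinite convergent run. The practical test $\delta_k\le\text{tol}$ therefore reports success in all the failures below, whatever the positive tolerance.

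## 4 Convergence to Nonstationary Points

This section concerns Algorithm 3.1. We say that a run **jams** if it is infinite and converges to a nonstationary point whose $x$-component is infeasible for (1.1).

The first two theorems are local. Let $\hat z\in Z$, $\hat w=(0,\hat z)$ and $J=\operatorname{diag}(1,M)\in\partial_B\Phi(\hat w)$. We assume the following.

**(B1)** $G(\hat x)>0$, $\mu(\hat x,0)=0$, and $\hat w$ is not stationary.

**(B2)** $M$ is nonsingular and $\xi^T\nu>0$, where

$$\xi=M^TH(\hat z),\qquad \nu=\Pi_Z\big(\hat z-M^{-1}H(\hat z)\big)-\hat z .$$

Condition (B2) says that the projection turns the Newton direction into an ascent direction.

**Lemma 4.1** *Assume (B1), (B2) and $\theta\le1/2$. There are $\varepsilon,c,C>0$, independent of $\bar t$, with the following properties.*

*(i) If $\|w^k-\hat w\|\le\varepsilon$ and $\Lambda_k\ge1/\varepsilon$, then $\gamma_k=1/\Lambda_k$ and $0<t_k\le\delta_k\le C\gamma_k$. Moreover, the point*

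$$w^+:=w^k+\tilde d_G(1)=\big(\beta_k\bar t,\ \Pi_Z(z^k-\gamma_k\nabla_z\Psi)\big)$$

*satisfies $\beta_k\bar t\le C\theta\gamma_k^2$ and $\|w^+-w^k\|\le C\gamma_k$.*

*(ii) If in addition $\|\Phi'-J\|\le\varepsilon$ on the segment $[w^k,w^+]$, then $w^{k+1}=w^+$ and $\|z^{k+1}-z^k\|\ge c\gamma_k$.*

**Proof.** Near $\hat w$, we have $\Psi\ge c$ and $\|\nabla\Psi\|\le C$, so $\hat\gamma_k\ge c$. For small $\varepsilon$ this gives $\gamma_k=1/\Lambda_k$, and the $t$-component of $d_0$ equals $-t_k$. Part (i) follows, since $\beta_k\bar t\le\theta\delta_k^2$.

In part (ii), $\nabla\Psi=(0,\xi)+O(\varepsilon)$ on the segment. Since $(0,\xi)\in\partial\Psi(\hat w)$ and $\hat w$ is not stationary, $\Pi_Z(\hat z-\xi)\ne\hat z$. Lemma 2.1 then gives $\delta_k\ge\|z^+-z^k\|\ge c\gamma_k$.

We claim that $\bar d(1)=\tilde d_G(1)$. This is clear if $d_N$ was replaced by $d_G$. Otherwise $\tilde d_N(1)=(0,\nu)+O(\varepsilon)$ and $\tilde d_G(1)=O(\varepsilon)$. Hence

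$$\big(\Phi+\Phi'\tilde d_G(1)\big)^T\Phi'\big(\tilde d_N(1)-\tilde d_G(1)\big)=\xi^T\nu+O(\varepsilon)>0 .$$

By convexity, $\tilde d_G(1)$ is the only minimizer in Step 3.

Finally, Proposition 3.1(ii) gives $\nabla\Psi^T\tilde d_G(1)\le-c\gamma_k$, and the mean value theorem gives

$$\Psi(w^+)-\Psi(w^k)\le\nabla\Psi^T\tilde d_G(1)+C\varepsilon\gamma_k.$$

So (3.3) holds with $\lambda=1$ when $\varepsilon$ is small. ∎

We first treat a violation of (R1).

**Theorem 4.1** *Suppose that exactly one index $\ell$ violates (R1) at $\hat z$, and that $\omega_\ell(\hat z)=b_\ell<\hat v_\ell$. Let $r(z)$ be one of the functions $\pm(\omega_\ell-b_\ell)$, and let $M$ be the Jacobian at $\hat z$ of the branch of $H$ valid for $r\ge0$. Assume (B1), (B2) and*

$$0<\nabla r(\hat z)^T\xi<2(\hat v_\ell-b_\ell).\tag{4.1}$$

*Then there are a neighborhood $U$ of $\hat z$ and $\varepsilon_1>0$ such that Algorithm 3.1 jams whenever $z^0\in U\cap Z$ and $0<\bar t\le\varepsilon_1r(z^0)$.*

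**Proof.** Put $\hat\phi=\hat v_\ell-b_\ell=\bar\phi_\ell(\hat w)$ and $c_0=\nabla r(\hat z)^T\xi/(2\hat\phi)$. Fix $c_1\in(c_0,1)$, and consider

$$\mathcal C=\{w\in W:\ \|z-\hat z\|\le\varepsilon_1,\ 0<t\le\varepsilon_1r(z)\}.$$

As $\varepsilon_1\to0$, (2.1) and (2.4) give $\Phi'\to J$ uniformly on $\mathcal C$. In (2.2), the term $2\bar\phi_\ell/B_\ell$ equals $(2\hat\phi+o(1))/r$, the integral term is positive, and the other terms are bounded. Hence

$$\Lambda\ge(2\hat\phi-o(1))/r\quad\text{on }\mathcal C.$$

Let $w^k\in\mathcal C$ and $r_k=r(z^k)$. For small $\varepsilon_1$, Lemma 4.1(i) applies and $\gamma_k\le r_k/(2\hat\phi-o(1))$. Write $(t(\lambda),z(\lambda))=w^k+\lambda(w^+-w^k)$ for $\lambda\in[0,1]$. The $C^1$ function $r$ does not involve the projected variables $u$ and $y$. Therefore

$$r_k-r(z(\lambda))=\lambda\gamma_k\,(2\hat\phi c_0+o(1)).$$

Fix $\varepsilon_1$ so small that this implies

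$$\lambda\hat\phi c_0\gamma_k\le r_k-r(z(\lambda))\le\lambda c_1r_k.\tag{4.2}$$

We also take it so small that $t\le1/2$ and $\|\Phi'-J\|\le\varepsilon$ on $\mathcal C$, and that all points of the closure of $\mathcal C$ are nonstationary and have $G(x)>0$.

By Lemma 4.1(i) and (4.2), there is a constant $C_1$ with

$$t(\lambda)\le(1-\lambda)\varepsilon_1r_k+\lambda C_1r_k^2,\qquad \|z(\lambda)-z^k\|\le C_1\big(r_k-r(z(\lambda))\big).\tag{4.3}$$

Suppose that

$$\|z^k-\hat z\|+C_1r_k\le(1-c_1)\varepsilon_1.\tag{4.4}$$

Then (4.2) and (4.3) give $t(\lambda)\le\varepsilon_1(1-\lambda c_1)r_k\le\varepsilon_1r(z(\lambda))$. They also show that (4.4) remains true with $z(\lambda)$ in place of $z^k$. So the segment lies in $\mathcal C$, and $w^{k+1}=w^+$ by Lemma 4.1(ii).

Choose $U$ so that (4.4) holds for $k=0$. By induction, the run is infinite and stays in $\mathcal C$. Summing (4.2) gives $\sum\gamma_k<\infty$. Hence the run converges to a point in the closure of $\mathcal C$. ∎

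Since $\nabla r(\hat z)\ne0$, these starting points include a nonempty open set for every sufficiently small $\bar t$. We next treat a violation of (R2).

**Theorem 4.2** *Let (R1), (B1) and (B2) hold at $\hat z$, with $M=H'(\hat z)$. Suppose that $\mu(x,s)\ge c\sqrt s$ for all $x$ near $\hat x$ and all small $s>0$. Then there is a neighborhood $U$ of $\hat z$ such that, for all sufficiently small $\bar t$, Algorithm 3.1 jams from every $z^0\in U\cap Z$.*

*If moreover $\mu(x,s)\asymp s^{1/q}$ for these $x$ and $s$, where $q>2$, then the limit $w^\infty$ satisfies*

$$\|w^{k+1}-w^\infty\|\asymp\|w^k-w^\infty\|^{2-2/q}\quad\text{for large }k .$$

**Proof.** By (R1) and (2.4), $\Phi'(w)\to J$ as $w\to\hat w$ with $t>0$. The sum in (2.2) is bounded near $\hat w$, so (2.3) gives $\Lambda\ge c/\sqrt t$ there. Both parts of Lemma 4.1 therefore apply whenever $w^k$ lies in a small ball around $\hat w$, whose radius does not depend on $\bar t$. They give

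$$\|z^{k+1}-z^k\|\le C\sqrt{t_k},\qquad t_{k+1}=\beta_k\bar t\le C\theta t_k .$$

We may take the ball so small that its points in $W$ are nonstationary and have $G(x)>0$. For small $\bar t$ we have $C\theta\le1/4$. Then $t_k\le4^{-k}\bar t$, and the path of $z^k$ has length at most $2C\sqrt{\bar t}$. So a run that starts near $\hat z$ stays in the ball and jams.

Under the additional hypothesis, (2.2) and (2.3) give $\Lambda_k\asymp t_k^{1/q-1}$. By Lemma 4.1,

$$\delta_k\asymp\|z^{k+1}-z^k\|\asymp t_k^{1-1/q}.$$

Since $q>2$, we have $\theta\delta_k^2<t_k=\beta_{k-1}\bar t$ for large $k$. Hence $t_{k+1}=\theta\delta_k^2$, and so $\delta_{k+1}\asymp\delta_k^{2-2/q}$. The steps thus decay superlinearly. Together with $t_k\le\delta_k$, this gives $\|w^k-w^\infty\|\asymp\delta_k$. ∎

The last result of this section allows all parameter values. Fix $z^0=(x^0,u^0,\mathbf v^0,y^0)\in Z$ with all attainers in $V$ and all $\kappa_\ell(z^0)\ne0$.

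Call $b_\ell$ the *high end* and $a_\ell$ the *low end* of $[a_\ell,b_\ell]$ if $\kappa_\ell(z^0)>0$, and reverse the names otherwise. Call $\ell$ *pinned* if $v_\ell^0$ is the high end, and *free* otherwise. For pinned $\ell$, let $Q_\ell=\{v^0_\ell\}$. For free $\ell$, let $Q_\ell$ be the segment from the low end to $v_\ell^0$. Put $Q^j=\prod_iQ_{(j,i)}$. We assume the following.

**(C1)** $\nabla f(x^0)\ne0$, and some $\hat d$ satisfies $\nabla_xg(x^0,v)^T\hat d<0$ for all $v\in V$ with $g(x^0,v)\ge0$.

**(C2)** At least one $\ell$ is free. On each $Q^j$, the function $g(x^0,\cdot)$ is positive and none of its first partial derivatives vanishes.

If an attainer starts at a vertex of $V$, then its box $Q^j$ is just that vertex.

Fix $\varepsilon_0>0$ with $\varepsilon_0g(x^0,\cdot)<1/4$ on every $Q^j$. For $S>1$ and $L=S^{2m+3}$, define

$$f_S(x)=Lf(x/L),\qquad g_S(x,v)=\varepsilon_0\,g(x/L,v/S),\qquad V_S=SV.\tag{4.5}$$

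This is problem (1.1) in other units.

**Theorem 4.3** *Assume (C1) and (C2), and fix any admissible parameters. For all sufficiently large $S$, Algorithm 3.1 applied to (4.5) jams from $(Lx^0,u^0,S\mathbf v^0,y^0)$.*

**Proof.** The quantities of Sections 2 and 3 now refer to (4.5). Constants do not depend on $S$ or $k$, and $o(1)$ refers to $S\to\infty$. Reflecting a coordinate $v_\ell$ together with its interval only changes the sign of $\bar\phi_\ell$. So we may assume that every high end is $b_\ell$.

*(a) Basic estimates.* Let $D$ be the set of $w\in W$ with

$$0<t\le\bar t,\quad y\le y^0,\quad\|(x,u)-(Lx^0,u^0)\|\le1,\quad\operatorname{dist}(v_\ell,SQ_\ell)\le1\ \text{ for all }\ell.$$

Write $g_j=g_S(x,v^j)$. There is $c_*>0$ such that, for large $S$, the following bounds hold on $D$, and also with the radii $1$ replaced by $2$:

$$c_*\le g_j\le\tfrac14,\qquad \kappa_\ell\asymp S^{-1},\qquad\|\nabla\kappa_\ell\|\le CS^{-2},\qquad|\bar\phi_\ell|\le C,$$

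$$\bar G\asymp G\asymp S^m,\qquad I\ge cS^m,\qquad\|F\|\asymp1,\qquad\|F'\|\le C/L.$$

The rows of $F$ force $\|d\|\ge cL$ for every solution $d$ of the Newton system. On the other hand, $-\nabla\Psi^Td\le2\Psi\le CS^{2m}$. So Step 2 always sets $d_N=d_G$ on $D$. With $h_k=\lambda_k\gamma_k$ and $s_k=h_k\Lambda_k\le1$, the iteration is

$$z^{k+1}=\Pi_Z(z^k-h_k\nabla_z\Psi),\qquad t_{k+1}=(1-s_k)t_k+\lambda_k\beta_k\bar t.\tag{4.6}$$

On $D$ we have $\|\nabla_{(x,u)}\Psi\|\le CS^{2m}/L=CS^{-3}$ and $\nabla_y\Psi\asymp S^m$. For $\ell=(j,i)$,

$$\frac{\partial\Psi}{\partial v_\ell}=g_j\kappa_\ell+\zeta_\ell\bar\phi_\ell+O(S^{-2}),\qquad\zeta_\ell=\psi_s(t,a_\ell-\omega_\ell)+\psi_s(t,\omega_\ell-b_\ell)\in(0,1).\tag{4.7}$$

*(b) The first phase.* Put $t^\sharp=S^{-3/2}$. The first phase lasts while $t_k>t^\sharp$ or $y^k>0$. Assume inductively that all iterates so far lie in $D$ and that their attainers have moved by at most $S^{-5/4}$.

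Then $A_\ell,B_\ell\ge c(t+S^{-1})$ and $|\bar\phi_\ell|\le C(t+S^{-1})$. Consequently,

$$\Lambda_k\ge cS^{2m},\qquad\|\nabla_z\Psi\|\le CS^m,\qquad\|\nabla_{\mathbf v}\Psi\|\le C(t_k+S^{-1}).$$

Using $\min\{1,A^2+B^2\}\le A+B^2$ for $A\ge0$, we get

$$\lambda_k\beta_k\bar t\le\theta s_kt_k+s_k\|\nabla_z\Psi\|^2/\Lambda_k^2\le\theta s_kt_k+Cs_kS^{-2m}.$$

For large $S$, (4.6) now gives

$$t_{k+1}\le t_k-(1-\theta)s_k\,(t_k-t^\sharp/2).$$

So the inequality $t_k\le t^\sharp$ persists once it holds. Before that, $t_k-t_{k+1}\ge cS^{2m}h_kt_k$. Over the iterations with $t_k>t^\sharp$, it follows that $\sum h_kt_k\le CS^{-2}$ and $\sum h_k\le CS^{-1/2}$.

Also, $y^{k+1}\le[y^k-cS^mh_k]_+$ and $h_k\le CS^{-2m}$. Hence $\sum h_k\le CS^{-m}$ over the iterations with $y^k>0$.

Thus $\mathbf v$ has moved by $O(S^{-3/2})$ and $(x,u)$ by $O(S^{-3})$. This closes the induction. It also shows that $\sum h_k\le CS^{-1/2}$ over the whole phase, whether or not the phase ends.

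*(c) The second phase.* Let $K=2/\sqrt{c_*}\ge4$ and $r_\ell=\omega_\ell-a_\ell$. If the first phase ends, then at that moment

$$w\in D,\quad y=0,\quad t\le t^\sharp,\quad r_\ell\ge Kt\ \ (\ell\text{ free}),\quad|v_\ell-b_\ell|\le\kappa_\ell/2\ \ (\ell\text{ pinned}).\tag{4.8}$$

We show that (4.8) persists. Suppose that it has held up to $w^k$.

For free $\ell$ we have $b_\ell-\omega_\ell\ge cS$. So (2.1) gives $\bar\phi_\ell=-\kappa_\ell+O(t^\sharp)$ and $\zeta_\ell\le c_*/4+o(1)$. For pinned $\ell$ we have $\omega_\ell-b_\ell\ge\kappa_\ell/2$. So $\bar\phi_\ell=v_\ell-b_\ell+O(t^\sharp)$ and $\zeta_\ell=1-o(1)$. By (4.7),

$$\frac{c_*\kappa_\ell}2\le\frac{\partial\Psi}{\partial v_\ell}\le\frac{\kappa_\ell}3\ \ (\ell\text{ free}),\qquad\Big|\frac{\partial\Psi}{\partial v_\ell}-(v_\ell-b_\ell)\Big|\le\frac{\kappa_\ell}3\ \ (\ell\text{ pinned}).\tag{4.9}$$

For free $\ell$ we have $A_\ell\le\sqrt5\,r_\ell/2$, so $-2\bar\phi_\ell/A_\ell\ge\kappa_\ell/r_\ell$. The other terms of the sum in (2.2) are $O(1)$. Therefore

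$$\Lambda_k\ge cS^{2m}+\sum_{\ell\text{ free}}\kappa_\ell/r_\ell.\tag{4.10}$$

Mark values at $w^{k+1}$ by a plus sign. The variable $y$ stays at $0$, and the other components of $\nabla_z\Psi$ are $O(S^{-1})$. So $\kappa_\ell^+=\kappa_\ell+O(h_kS^{-3})$. By (4.9) and (4.10),

$$|v_\ell^+-b_\ell|\le(1-h_k)\kappa_\ell/2+h_k\kappa_\ell/3\le\kappa_\ell^+/2\qquad(\ell\text{ pinned}),$$

$$r_\ell^+\ge r_\ell-h_k\kappa_\ell/2\ge(1-s_k/2)\,r_\ell\qquad(\ell\text{ free}).$$

For each free $\ell$, (4.10) also gives $(S\Lambda_k)^{-1}\le C\min\{r_\ell,S^{-3}\}$. Hence, for large $S$,

$$\lambda_k\beta_k\bar t\le\lambda_k\delta_k^2\le s_k\big(t_k^2+C(S\Lambda_k)^{-2}\big)\le\frac{s_k}2\min\{t^\sharp,r_\ell/K\}.$$

By (4.6), $t_{k+1}\le(1-s_k/2)\min\{t^\sharp,r_\ell/K\}\le\min\{t^\sharp,r_\ell^+/K\}$.

It remains to check that $w^{k+1}\in D$. By (4.9), each free coordinate decreases by at least $ch_k/S$ per iteration. Since $r_\ell^+>0$, it stays above $a_\ell-C/S$. A free coordinate exists and its interval has length $O(S)$, so the sum of the $h_k$ so far is at most $CS^2$. Thus $(x,u)$ has moved by $O(S^{-1})$, and $w^{k+1}\in D$.

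*(d) The limit.* The run never stops, since $\delta_k\ge\gamma_k\Lambda_kt_k>0$. As $\sum h_k<\infty$, the sequence $z^k$ converges to some $z^\infty$, and $G(x^\infty)>0$. An accumulation point with $t>0$ would have $\nabla_t\Psi=t\Lambda>0$, contrary to Proposition 3.1(iv). So $t_k\to0$.

Near $(0,z^\infty)$, for $t\ne0$,

$$L\,\nabla_x\Psi^T\hat d=O(1)+\varepsilon_0S^m(\bar G+y)\int_V\psi_s\big(t,\varepsilon_0g(x/L,v)\big)\,\nabla_xg(x/L,v)^T\hat d\,dv .$$

The set $\{v\in V:g(x^0,v)>0\}$ has positive measure. By (C1) and Fatou's lemma, the integral is at most $-c$ when $(t,x/L)$ is near $(0,x^0)$. The right side is therefore at most $C-cS^{2m}<0$. So every element of $\partial\Psi(0,z^\infty)$ has a nonzero $x$-component, and the limit is not stationary. ∎

## 5 Convergence Analysis

We now show that a convergent run of Algorithm 3.1 can fail only through a violation of (R1) or (R2).

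**Theorem 5.1** *Let $\{w^k\}$ be an infinite bounded run of Algorithm 3.1. Suppose that (R1) and (R2) hold at every accumulation point with $t=0$. Then at least one accumulation point is stationary. In particular, if such a run converges, its limit is stationary.*

**Proof.** Suppose that no accumulation point is stationary. Then $t_k\to0$ by Proposition 3.1(iv). Zeros of $\Psi$ are stationary, so $\Psi(w^k)\ge c$ and hence $\hat\gamma_k\ge c$. Also, $\|\Pi_W(w^k-\nabla\Psi)-w^k\|\ge c$ for large $k$, since otherwise a subsequence would converge to a stationary point. Lemma 2.1 gives

$$\delta_k\ge c\gamma_k\ge c\min\{1,1/|\Lambda_k|\}.$$

Near each accumulation point, the sum in (2.2) is bounded by (R1). By (R2) and (2.3), for each $\varepsilon>0$ there is $s_0>0$ such that $I\le2\varepsilon/\sqrt t+|V|/s_0$ near that point. Hence $\sqrt{t_k}\,\Lambda_k\to0$, and so $\delta_k^2/t_k\to\infty$.

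On the other hand, $\beta_k$ is positive and tends to zero. So $\beta_k=\alpha\delta_k^2$ for infinitely many $k$. For these $k$, Proposition 3.1(i) gives $\delta_k^2/t_k\le1/\theta$, a contradiction. ∎

Algorithm 3.2 needs neither condition. The proof of part (i) below bounds path length by the decrease of $\Psi$, an idea familiar from [1]. Part (ii) adapts the local argument of [10, 15].

**Theorem 5.2** *Consider Algorithm 3.2 with any admissible parameters.*

*(i) If it stops, it does so at a stationary point. Otherwise every accumulation point is stationary.*

*(ii) If an accumulation point $w^*$ is a zero of $\Phi$ and all matrices in $\partial_B\Phi(w^*)$ are nonsingular, then $w^k\to w^*$ Q-superlinearly.*

**Proof.** (i) The first claim follows from (3.2) and $t_k>0$. Let $w^*$ be a nonstationary accumulation point of an infinite run. Then $t^*=0$ and $\Psi(w^*)>0$, so $\gamma_k=\hat\gamma_k\ge c$ for iterates near $w^*$.

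We claim that $\delta_k\ge c$ for all iterates in some ball $\mathcal B$ around $w^*$. If not, there is a subsequence with $w^k\to w^*$, $\delta_k\to0$ and $\nabla\Psi(w^k)\to(\xi_t,\xi_z)\in\partial\Psi(w^*)$. Passing to the limit in (3.2) gives $-\xi_z\in N_Z(z^*)$. Since $\Psi$ is even in $t$, the convex set $\partial\Psi(w^*)$ also contains $(-\xi_t,\xi_z)$, and hence $(0,\xi_z)$. So $w^*$ would be stationary. This proves the claim.

Proposition 3.1(iii) now gives

$$\|w^{k+1}-w^k\|\le C\big(\Psi(w^k)-\Psi(w^{k+1})\big)\qquad\text{for }w^k\in\mathcal B .$$

Since $\Psi(w^k)\downarrow\Psi(w^*)$, there is a $k$ for which $\|w^k-w^*\|+C(\Psi(w^k)-\Psi(w^*))$ is less than the radius of $\mathcal B$. All later iterates then stay in $\mathcal B$. Hence $\inf\beta_k>0$, which contradicts Proposition 3.1(iv).

(ii) Let $e=\|w^k-w^*\|$ be small. The nonsingularity assumption gives $\|(\Phi')^{-1}\|\le C$, and semismoothness gives $\Phi=\Phi'(w^k-w^*)+o(e)$. So $\|\Phi\|\asymp e$ and $\beta_k=O(e^2)$. The Newton direction is therefore $d_N=w^*-w^k+o(e)$. Step 2 keeps it, because $-\nabla\Psi^Td_N=\|\Phi\|^2-t_k\beta_k\bar t\asymp e^2$ and $p_2>2$.

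Since $w^*\in W$, we also have $\tilde d_N(1)=w^*-w^k+o(e)$. Thus

$$\|\Phi+\Phi'\bar d(1)\|\le\|\Phi+\Phi'\tilde d_N(1)\|=o(e).$$

It follows that $w^k+\bar d(1)-w^*=o(e)$ and $\Psi(w^k+\bar d(1))=o(e^2)$. Moreover,

$$-\nabla\Psi^T\tilde d_G(1)\le\gamma_k\|\nabla\Psi\|^2+\beta_k\bar t\,\|\nabla\Psi\|\le\eta\Psi+O(e^3).$$

So (3.3) holds with $\lambda=1$, and $\|w^{k+1}-w^*\|=o(e)$. This applies to every iterate close enough to $w^*$, which proves (ii). ∎

## 6 Examples

All statements in this section are verified by direct calculation.

**Example 6.1** Let $n=m=p=1$ and

$$f(x)=-x,\qquad g(x,v)=x-v^2/8,\qquad V=[-3,3].$$

The problem is linear in $x$, strongly concave in $v$, and strictly feasible. Here $\omega=3v/4$ and

$$\Phi=(t,\ u-1,\ x-v^2/8,\ \bar G+y,\ \bar\phi(t,v)).$$

The function $\bar\phi$ is odd in $v$, with slope in $[1/4,1]$. The level sets of $\Psi$ are bounded. After a permutation, every matrix in $\partial\Phi(w)$ is triangular with diagonal entries in $[1/4,1]$, so it is nonsingular.

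The solution $(t,x,u,v,y)=(0,0,1,0,0)$ is the only stationary point. Indeed, the $x$- and $v$-components of the stationarity condition have the form

$$g+(\bar G+y)A=0,\qquad-gv/4+\bar\phi B=0,\qquad\text{with }A\ge0,\ B\ge1/4 .$$

They give $g\le0$, then $v=0$, and so $x\le0$. By (2.2), $t=0$. Then $\bar G=0$, and we obtain $y=0$, $x=0$ and $u=1$ in turn. By Theorem 5.2, Algorithm 3.2 converges superlinearly to the solution from every starting point.

Now take $\hat z=(3/4,\,1,\,4,\,0)$ and $r=\omega-3=\frac34(v-4)$. For $r\ge0$, the last component of $H$ is $v-3$. The function $g(3/4,\cdot)$ has the simple zeros $\pm\sqrt6$, and $G(3/4)=\sqrt6$, $G'(3/4)=2\sqrt6$. Therefore

$$H(\hat z)=\begin{pmatrix}0\\-5/4\\ \sqrt6\\1\end{pmatrix},\quad M=\begin{pmatrix}0&1&0&0\\1&0&-1&0\\2\sqrt6&0&0&1\\0&0&1&0\end{pmatrix},\quad\xi=\begin{pmatrix}43/4\\0\\9/4\\ \sqrt6\end{pmatrix},\quad\nu=\begin{pmatrix}1/4\\0\\-1\\0\end{pmatrix}.$$

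Every element of $\partial\Psi(\hat w)$ has $x$-component $43/4$, so (B1) holds. Also,

$$\xi^T\nu=\tfrac7{16}>0,\qquad\nabla r^T\xi=\tfrac{27}{16}\in(0,2).$$

By Theorem 4.1, for every small $\bar t$, Algorithm 3.1 jams from an open set of starting points near $\hat z$. These have $v^0\notin V$, which the algorithm permits. The limits satisfy (R2) by Proposition 2.1, so (R1) cannot be dropped from Theorem 5.1.

The failure persists when $f$ and $g$ are perturbed slightly in the $C^2$ norm on $[0,1]\times[-5,5]$. Keep $\hat x,\hat u,\hat y$, and move $\hat v$ slightly so that $\omega=3$. The two zeros stay simple, and $H(\hat z)$, $\nabla r(\hat z)$ and the Jacobians of both branches change little. So all hypotheses of Theorem 4.1 remain valid.

**Example 6.2** Let $n=m=p=1$, let $q\ge2$ be an integer, and let

$$f(x)=-x,\qquad g(x,v)=v^q\big(x+(v-1)^2\big),\qquad V=[0,3].$$

The solution is $x=-4$. The Slater condition fails because $g(x,0)=0$; (GC) does not assume it.

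Take $\hat z=(-\varepsilon,1,1,0)$ with $\varepsilon>0$ small. Then $\omega=1-q\varepsilon$, so (R1) holds. For $x$ near $-\varepsilon$, the function $g(x,\cdot)$ has a zero of order $q$ at $0$ and two simple zeros. Hence $\mu(x,s)\asymp s^{1/q}$ for small $s$. By (2.4), $\Psi$ is of class $C^1$ near $\hat w$.

The three components $E=(F,g,-g_v)$ of $H$ equal $(0,-\varepsilon,q\varepsilon)$ at $\hat z$. Their Jacobian with respect to $(x,u,v)$ is

$$\begin{pmatrix}0&1&q\\1&0&0\\-q&0&-2\end{pmatrix}+O(\varepsilon),$$

which is nonsingular. The Newton step has $x$-component $\varepsilon+O(\varepsilon^2)$, and the projection removes only its $y$-component. Both $G(-\varepsilon)$ and $G'(-\varepsilon)$ have positive limits as $\varepsilon\downarrow0$. Thus

$$\xi^T\nu=-\|E\|^2+GG'\,(\varepsilon+O(\varepsilon^2))>0,\qquad\xi_x=GG'+O(\varepsilon)>0 .$$

So Theorem 4.2 applies for small $\bar t$. The case $q=2$ shows that $o(\sqrt s)$ in Theorem 5.1 cannot be weakened to $O(\sqrt s)$. For $q\ge3$, the iterates converge with Q-order $2-2/q$ to an infeasible point at which $\nabla_x\Psi$ exists and is nonzero. Superlinear decay of $\delta_k$ is therefore no proof that a solution has been found.

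**Example 6.3** Problems 7, 8 and 11 of [10] have $V=[0,1]^2$, and their attainers start at vertices. In each of them, $\nabla f(x^0)\ne0$ and $\partial g/\partial x_1$ has a fixed nonzero sign on $V$, so (C1) holds. Table 1 verifies (C2) for the starting points used in [10].

| Problem | Attainer | $g$ | $\nabla_vg$ | Free coordinate |
|---|---|---|---|---|
| 7 | $(1,0)$ | $3$ | $(1,\ 3)$ | $v_2$ |
| 8 | $(0,1)$ | $e^2-2$ | $(-7,\ 2e^2)$ | none |
| 8 | $(1,0)$ | $-e^{-1}-2\sin4>0$ | $(e^{-1}-8\cos4,\ 2)$ | $v_2$ |
| 11 | $(0,1)$ | $1$ | $(2,\ 1/2)$ | $v_1$ |

Table 1: Constraint data at the starting points of [10].

By Theorem 4.3, Algorithm 3.1 jams on all three problems after the change of units (4.5) with $S$ large, even with the parameter values used in [10].

In Problems 7 and 11, the function $g(x^0,\cdot)$ is, respectively,

$$2+v_1+v_2+2v_1v_2+v_2^2\qquad\text{and}\qquad\sin(v_1v_2)+\tfrac12(1+v_1)(1+v_2).$$

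Both are positive with positive partial derivatives on $V$. For these two problems, the conclusion thus holds for every initial attainer in $V$ except $(1,1)$, with a threshold for $S$ that depends on the attainer.

The rescaled problems are badly scaled, and this example does not contradict the computations in [10]. Example 6.1 shows that bad scaling is not needed when $\bar t$ is small.

## 7 Final Remarks

The safeguard that keeps the smoothing parameter positive in [10] invalidates the global convergence theorem stated there, for every choice of parameters. The local theorem is not contradicted, since it assumes that an accumulation point solves the system. A convergent run has a stationary limit under (R1) and (R2), and the exponent in (R2) is sharp. Truncating only the $t$-component of the gradient step restores (GC) without these conditions.

We have not decided whether, under (R1) and (R2), every accumulation point of a nonconvergent run of Algorithm 3.1 is stationary. Our positive results concern stationarity of $\Psi$ and do not assert that stationary points are feasible. We make no claim about the related algorithms of [18, 9, 8], although the same test applies to any method that caps its gradient factor by $t/|\nabla_t\Psi|$.
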